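# Graph-based Simplex Method with Randomly Split Arcs: Minimum Cut and Roof Duality in Õ(m^{5/4} log U) Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized network simplex method for minimum cut and for the linear programming relaxation of pairwise energy minimization with binary variables. The method pivots on an equivalent network whose arcs are split at random points. For a graph of size $m$ with integer data bounded by $U$, it finds an exact optimum in $O(m^{5/4}\log(mU))$ expected pivots. With unit-cost arithmetic on real numbers, the expected running time is larger only by a polylogarithmic factor. A logarithmic number of runs solves minimum cost flow. The classical bounds for network simplex methods are quadratic on sparse graphs. Our analysis shows that the bases are distributed as weighted random spanning forests, and it rests on an inequality for the cut between two random trees that holds in every weighted graph.

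## 1. Introduction

Pairwise energy minimization with two labels is a basic task of low-level vision. A submodular instance is a minimum cut problem. For a general instance, the linear programming (LP) relaxation, also known as roof duality or QPBO, is a minimum cut problem in a graph of twice the size [4, 15].

Průša [22] showed that the simplex method for this relaxation can work directly on the input graph. A basis is encoded by a *dependency graph*, and an iteration traverses some of its components. He measured a linear number of cheap iterations on random grids, but saw large components on strongly coupled submodular instances. He suggested looking for another pivoting rule and for a data structure that speeds up the ratio test, and he hoped that the approach would bring new ideas for min-cut/max-flow. This leads to the question of how fast a graph-based simplex method can be in the worst case.

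For a network with $n$ nodes and $m$ arcs, the max-flow simplex method of Goldfarb and Hao [10] makes at most $nm$ pivots and can be run in $O(nm\log n)$ time [8]. The bounds for minimum cost flow have a further logarithmic factor [21, 25]. All of them are quadratic on the sparse graphs typical of vision. Other classical techniques do better. Goldberg and Rao [9] reach the exponent $3/2$ with blocking flows. Recent augmenting path and related methods need $n^{2+o(1)}$ time [3, 11], or $mn^{1/2+o(1)}$ time for unit capacities [17], which does not lower this exponent on sparse graphs. The fastest algorithms take almost linear [6] or near-linear [26] time, using much heavier machinery.

In this paper we show that the simplex method reaches the exponent $5/4$. Let the input be integral and bounded by $U\ge2$. We solve minimum cut and the LP relaxation exactly, in $O(m^{5/4}\log(mU))$ expected pivots and $\tilde O(m^{5/4}\log U)$ expected time (Theorem 9). Minimum cost flow takes $\tilde O(m^{5/4}\log^2U)$ expected time (Theorem 10). Here $\tilde O$ hides powers of $\log m$ and $\log\log U$. The input is arbitrary and only the algorithm is random. Each pivot exchanges at most one arc of a forest and pushes flow along one path. No other flow algorithm or linear system solver is called.

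There are two restrictions. The method pivots on an equivalent network with split arcs, so the bounds do not apply to the particular rule of [22]. Also, time is measured in the real-number model, where an arithmetic operation, a comparison or a uniform random number costs one unit.

The pivoting rule is the parametric rule of Gass and Saaty [7], applied to Minty's step curves [20]. Our curves are randomly shifted approximations of the central path condition used in interior point methods for flows [19]. Random perturbation is an established tool for analyzing parametric rules [24, 14, 5, 2]. Here it gives an exact formula for the expected number of breakpoint crossings in terms of random spanning forests. We bound the formula by adapting to weighted graphs the third moment argument that Lawler [16] developed for loop-erased random walk in $\mathbb Z^d$. A randomized ratio test then makes the pivots cheap.

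The reader is expected to know the network simplex method [1] and the basic facts on electrical networks and spanning trees [18]. We write $\log$ for the binary logarithm.

## 2. Energy minimization and its network form

An instance $(V,E,\boldsymbol\theta)$ asks for a labeling $\mathbf k\in\{0,1\}^V$ that minimizes the energy

$$\sum_{u\in V}\theta_u(k_u)+\sum_{\{u,v\}\in E}\theta_{uv}(k_u,k_v).\tag{1}$$

We abbreviate the *potentials* as $\theta_{u;k}$ and $\theta_{uv;kl}$. The LP relaxation minimizes $\langle\boldsymbol\theta,\mathbf x\rangle$ subject to $\mathbf x\ge\mathbf 0$, $\sum_l x_{uv;kl}=x_{u;k}$ and $x_{u;0}+x_{u;1}=1$, where $x_{uv;kl}=x_{vu;lk}$. A pair is *submodular* if $\theta_{uv;00}+\theta_{uv;11}\le\theta_{uv;01}+\theta_{uv;10}$.

The relaxation reduces to a submodular instance as follows [4, 15]. Give each object $u$ a twin $\bar u$ and use the unary terms $\theta_u(k_u)+\theta_u(1-k_{\bar u})$. A submodular pair contributes $\theta_{uv}(k_u,k_v)+\theta_{uv}(1-k_{\bar u},1-k_{\bar v})$. Any other pair contributes $\theta_{uv}(k_u,1-k_{\bar v})+\theta_{uv}(1-k_{\bar u},k_v)$. The new energy is submodular, and each of its minimizers gives an optimal solution of the relaxation with $x_{u;1}=(k_u+1-k_{\bar u})/2$.

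Our algorithm works on a more general object. A *network* is a directed graph with nodes $N\cup\{s,t\}$, where $N\neq\emptyset$, and with a set $A$ of $m$ arcs. Every $v\in N$ has two *terminal arcs*, $(s,v)$ and $(v,t)$. All other arcs join distinct nodes of $N$ and are called *inner*. An arc $a$ has a *capacity* $\theta_a\in\mathbb R$ and a *length* $\ell_a$. The length is zero on terminal arcs and positive on inner arcs.

A *flow* is a vector $\mathbf f\in\mathbb R^A$ conserved at each node of $N$. Its components may be negative. Its *value* $F$ is the net outflow from $s$, and its *slack* is $\mathbf z=\boldsymbol\theta-\mathbf f$. The flow is *feasible* if $\mathbf z\ge\mathbf 0$. Thanks to the terminal arcs, feasible flows exist and their values have a finite maximum $F^*$.

For a function $\pi$ on the nodes and an arc $a=(u,v)$, put $\nabla_a\pi=\pi_v-\pi_u$. We call $\pi$ a *height function at level* $\lambda>0$ if $\pi_s=0$ and $\pi_t=\lambda$. It defines the variables $x_a=\ell_a+\nabla_a\pi$. Flow conservation gives

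$$\langle\mathbf f,\nabla\pi\rangle=\lambda F.\tag{2}$$

A pair $(\pi,\mathbf f)$ is *centered* if $\mathbf x,\mathbf z>\mathbf 0$ and

$$1\le x_az_a\le2\qquad\text{for all }a\in A.\tag{3}$$

For $Q\ge m$, a network is *$Q$-bounded* if

- $\|\boldsymbol\theta\|_1\le Q$,
- $1/Q\le\ell_a\le Q$ for each inner arc, and
- the slack $\mathbf z^*$ of some maximum flow satisfies $\langle\boldsymbol\ell,\mathbf z^*\rangle\le4m$.

Our task will be to find a centered pair at level $Q$ in such a network. The next two lemmas show why this is enough.

**Lemma 1.** *In a $Q$-bounded network, every centered pair at level $\lambda$ satisfies $0\le F^*-F\le6m/\lambda$.*

*Proof.* By (2),
$$\lambda(F^*-F)=\langle\mathbf z-\mathbf z^*,\mathbf x-\boldsymbol\ell\rangle\le\langle\mathbf z,\mathbf x\rangle+\langle\mathbf z^*,\boldsymbol\ell\rangle\le2m+4m.\qquad\square$$

Consider now a submodular instance with integer potentials. Subtract a constant from each pairwise term so that $\theta_{uv;00}=0$. The *network of the instance* has $N=V\cup E$ and the following arcs.

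| arc | $(s,u)$ | $(u,t)$ | $(s,uv)$ | $(uv,t)$ | $(uv,u)$ | $(uv,v)$ |
|---|---|---|---|---|---|---|
| capacity | $\theta_{u;1}$ | $\theta_{u;0}$ | $\theta_{uv;11}$ | $0$ | $\theta_{uv;10}$ | $\theta_{uv;01}$ |

We put $Q=8m+\|\boldsymbol\theta\|_1$ and give each inner arc the length $1/Q$.

**Lemma 2.** *This network is $Q$-bounded. From a centered pair at level $Q$, an optimal labeling is obtained in $O(m\log m)$ time.*

*Proof.* Each slack of a basic maximum flow is a signed sum of distinct capacities, so it is at most $Q$. Thus $\langle\boldsymbol\ell,\mathbf z^*\rangle\le m$.

Call a 0/1 function $\chi$ on the nodes *monotone* if $\chi_s=0$, $\chi_t=1$ and $\nabla\chi\ge\mathbf 0$. If $\chi_{uv}=\min(\chi_u,\chi_v)$ for all pairs, then $\langle\boldsymbol\theta,\nabla\chi\rangle$ is the energy of the labeling $\chi|_V$. For any other monotone $\chi$ it is at least this energy, by submodularity. By (2),
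$$\langle\boldsymbol\theta,\nabla\chi\rangle=F+\langle\mathbf z,\nabla\chi\rangle .$$
In particular, $F$ is a lower bound on the minimum energy.

Draw $\tau$ uniformly from $(0,Q)$ and let $\chi$ indicate the nodes with $\pi>\tau$. We have $\nabla_a\chi=1$ with probability at most $x_a/Q$, and $\nabla_a\chi=-1$ with probability at most $\ell_a/Q$. Hence $\chi$ fails to be monotone with probability at most $1/8$. By Markov's inequality, $\langle\mathbf z,\nabla\chi\rangle\ge1$ has probability at most $2m/Q\le1/4$. Some threshold therefore gives a labeling of energy less than $F+1$, which is optimal because energies are integers. After sorting the heights, one sweep evaluates all thresholds. $\square$

## 3. Applying simplex method – random staircases

Fix a $Q$-bounded network for Sections 3–5. For every arc, draw $\alpha_a$ independently and uniformly from $[0,1)$. The numbers $2^{\alpha_a+j}$, $j\in\mathbb Z$, are the *breakpoints* of $a$. The *staircase* of $a$ is the curve in the $(x_a,z_a)$-plane formed by the segments

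$$[\xi,2\xi]\times\{1/\xi\}\quad\text{(horizontal)},\qquad\{\xi\}\times[1/\xi,2/\xi]\quad\text{(vertical)},$$

where $\xi$ runs over the breakpoints. Put $r_a=\log(x_az_a)$. On the staircase we have $r_a\in[0,1]$, and the *corners* are the points with $r_a\in\{0,1\}$.

A *basis* is a spanning forest $B$ with two trees, one containing $s$ and the other containing $t$. Directions of arcs are ignored here. The arcs joining the two trees form the *cut* $\partial B$. A cut arc is *forward* if its tail lies in the tree of $s$, and *backward* otherwise.

A *state* $(B,\boldsymbol\xi)$ consists of a basis and one breakpoint $\xi_a$ for each arc. The equations

$$x_a=\xi_a\quad(a\in B),\qquad z_a=1/\xi_a\quad(a\notin B)\tag{4}$$

determine a unique flow and, at each level $\lambda$, a unique height function. The state is *valid at* $\lambda$ if this pair is centered. Equivalently, every basic arc lies on its vertical segment and every nonbasic arc on its horizontal segment.

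Starting from a valid state, we alternate two moves.

- *Rise.* Increase $\lambda$. The whole tree of $t$ rises, so $x_a$ grows at unit speed on forward cut arcs and falls at unit speed on backward ones. The other variables stay fixed. Stop when a cut arc $e$ reaches a corner. This arc *enters* the basis.
- *Push.* Send flow from $s$ to $t$ along the path in $B+e$. The slack falls on arcs traversed forward and grows on arcs traversed backward. Stop when an arc $e'$ of the path reaches a corner. This arc *leaves* the basis. It may be $e$ itself.

An arc that reaches a corner continues along the next segment of its staircase. Indeed, a forward entering arc arrives at the top of a vertical segment, and the push lowers its slack. A forward leaving arc arrives at the left end of a horizontal segment and becomes a forward cut arc. Backward arcs make the same moves in reverse. The exchange of $e$ and $e'$, which we call a *pivot*, thus gives a state valid at the current level.

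This is a primal network simplex method for maximum flow. Cutting the range of $z_a$ at the points $1/\xi$ splits $a$ into parallel arcs without changing the problem. The flow (4) is a basic solution of the split network, and the heights select the entering arc by the parametric rule.

For the network of an energy, $x_a/\lambda$ plays the role of a variable of the LP relaxation, which is nonbasic when it sits at a breakpoint. The forest $B$ is therefore the counterpart of the dependency graph in [22]. By duality, our search for the entering arc corresponds to the search for the leaving variable there.

We will run the method from level $\lambda_0=1/(100mQ)$ to level $Q$. Put

$$\Lambda=\lceil\log(Q/\lambda_0)\rceil=O(\log Q),\qquad\Gamma=64\,m^{5/4}\Lambda .$$

## 4. Structure of a random basis

We first consider any connected graph with distinct nodes $s,t$ and edge weights $w_a>0$. Write $w(B)=\prod_{a\in B}w_a$. Let $Z_1$ and $Z_2$ be the total weights of all spanning trees and of all bases, respectively. A *random basis* equals $B$ with probability $p(B)=w(B)/Z_2$. Let $q_a$ be the probability that $a\in\partial B$.

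Put $\mathcal E(\phi)=\sum_aw_a(\nabla_a\phi)^2$. The *effective conductance* $C$ is the minimum of $\mathcal E(\phi)$ subject to $\phi_s=0$ and $\phi_t=1$. Let $h$ be the minimizer. Kirchhoff's formulas state that $C=Z_1/Z_2$, and that $h(v)$ is the probability that $v$ lies in the tree of $t$ [18].

**Theorem 3.** *In every connected weighted graph,*
$$\sum_aw_a^2q_a^3\le400\,C^2 .$$

*Proof.* For a nonempty node set $X$ with $t\notin X$, let $\operatorname{cap}(X)$ be the minimum of $\mathcal E(\phi)$ subject to $\phi|_X=0$ and $\phi_t=1$. Let $h_X\ge0$ be the minimizer. The function $\operatorname{cap}$ is nondecreasing. It is also submodular, because
$$\mathcal E(\min(h_X,h_Y))+\mathcal E(\max(h_X,h_Y))\le\mathcal E(h_X)+\mathcal E(h_Y).$$

Suppose an edge $a$ joins $X$ to a node $v\notin X\cup\{t\}$. The difference $h_{X+v}-h_X$ vanishes on $X\cup\{t\}$, so it is $\mathcal E$-orthogonal to $h_X$. Keeping only the term of $a$, we get

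$$\operatorname{cap}(X+v)-\operatorname{cap}(X)=\mathcal E(h_{X+v}-h_X)\ge w_a\,h_X(v)^2.\tag{5}$$

Let $H=\{v\mid h(v)\le2/3\}$. The test function $\max(3h-2,0)$ shows that $\operatorname{cap}(H)\le9C$. Take any simple path $s=v_0,\dots,v_k=t$ with edges $a_1,\dots,a_k$, and put $X_i=\{v_0,\dots,v_i\}$. If $v_i\in H$, then (5) and submodularity give
$$w_{a_i}h_{X_{i-1}}(v_i)^2\le\operatorname{cap}(X_i)-\operatorname{cap}(X_{i-1})\le\operatorname{cap}(X_i\cap H)-\operatorname{cap}(X_{i-1}\cap H).$$
The right-hand sides telescope, hence

$$\sum_{i:\,v_i\in H}w_{a_i}h_{X_{i-1}}(v_i)^2\le9C.\tag{6}$$

For an edge $a$ oriented from $u$ to $v$, let $q_{\vec a}$ be the probability of the event $I_{\vec a}$ that $u$ is in the tree of $s$ and $v$ is in the tree of $t$. When $u$ is in the tree of $s$, let $X$ be the node set of the path from $s$ to $u$ in $B$. Given this path, the rest of $B$ is a random basis of the graph with $X$ contracted to $s$. So $I_{\vec a}$ has conditional probability $h_X(v)$. Define $h_X(v)=0$ when $u$ is in the tree of $t$. Jensen's inequality yields

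$$q_{\vec a}^3=\big(\mathbb E\,h_X(v)\big)^3\le\mathbb E\,h_X(v)^3=\mathbb E\big[\mathbf 1(I_{\vec a})\,h_X(v)^2\big].\tag{7}$$

Multiply (7) by $w_a^2$ and sum over the oriented edges with $v\in H$. The pairs $(B,a)$ with $a\in\partial B$ correspond bijectively to spanning trees $T=B+a$ with a marked edge on their $s$–$t$ path, and $w(T)=w(B)w_a$. Applying (6) to the path of each $T$, we obtain

$$\sum_{\vec a:\ h(v)\le2/3}w_a^2q_{\vec a}^3\le\frac1{Z_2}\sum_Tw(T)\cdot9C=9C^2 .$$

Exchanging $s$ and $t$ gives the same bound for the oriented edges with $h(u)\ge1/3$. Each remaining oriented edge has $h(v)-h(u)>1/3$. Since $\mathcal E(h)=C$, their weights sum to at most $9C$, so they contribute at most $81C^2$. The total over all oriented edges is at most $99C^2$. Finally, $q_a$ is the sum over the two orientations of $a$, and $(y+y')^3\le4(y^3+y'^3)$ for $y,y'\ge0$. $\square$

For a graph with $m$ edges, Hölder's inequality turns Theorem 3 into the form we need:

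$$\sum_aw_a^{1/2}q_a^{3/4}\le\sqrt{20\,C}\;m^{3/4}.\tag{8}$$

Each single term of this sum is at most $\sqrt{20\,C}$.

We now return to the network and connect its states with random bases. Let $\lambda>0$ and $\mathbf r\in\mathbb R^A$. The height functions at level $\lambda$ with $\mathbf x>\mathbf 0$ form a bounded convex set, which contains the function equal to $\lambda/2$ on $N$. On this set, the function $\sum_a(\theta_ax_a-2^{r_a}\ln x_a)$ has a positive definite Hessian and tends to infinity at the boundary. Its gradient vanishes exactly when the numbers $\theta_a-2^{r_a}/x_a$ form a flow. Hence there is a unique pair $(\pi,\mathbf f)$ at level $\lambda$ with $\mathbf x,\mathbf z>\mathbf 0$ and $x_az_a=2^{r_a}$ for all $a$. It depends smoothly on $(\lambda,\mathbf r)$.

Give the arcs the weights $w_a=z_a/x_a$. Then $\mathbf x$, $\mathbf z$, $F$, $C$, $p(B)$ and $q_a$ are smooth functions of $(\lambda,\mathbf r)$. They do not depend on the staircases, and they serve only for the analysis.

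Let $\mathbf D$ be the $A\times N$ incidence matrix, $\mathbf W=\operatorname{diag}(w_a)$ and $\mathbf G=\operatorname{diag}(\sqrt{x_az_a})$. Let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf W^{1/2}\mathbf D$.

**Lemma 4.** *We have*
$$\frac{\partial F}{\partial\lambda}=C,\qquad\frac{\partial\log\mathbf x}{\partial\mathbf r}=\mathbf G^{-1}\mathbf P\mathbf G,\qquad\frac{\partial\log\mathbf z}{\partial\mathbf r}=\mathbf G^{-1}(\mathbf I-\mathbf P)\mathbf G.\tag{9}$$
*Given a basis $B$, define $\boldsymbol\xi(\lambda,\mathbf r)$ by (4). Then $|\det(\partial\log\boldsymbol\xi/\partial\mathbf r)|=p(B)$.*

*Proof.* With $\mathbf r$ fixed, $z_a\,dx_a+x_a\,dz_a=0$, that is, $df_a=w_a\nabla_a(d\pi)$. As $d\mathbf f$ is a flow, $\partial\pi/\partial\lambda$ is harmonic on $N$ and equals $h$. By (2), $\partial F/\partial\lambda=\mathcal E(h)=C$.

With $\lambda$ fixed,
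$$\mathbf G\,d\ln\mathbf x=\mathbf W^{1/2}\mathbf D\,d\pi,\qquad\mathbf G\,d\ln\mathbf z=-\mathbf W^{-1/2}d\mathbf f .$$
The first vector lies in the range of $\mathbf P$. The second is orthogonal to this range, because $\mathbf D^\top d\mathbf f=\mathbf 0$. Their sum is $(\ln2)\,\mathbf G\,d\mathbf r$, which proves (9).

Up to sign, the determinant in question is that of the matrix whose rows are taken from $\mathbf P$ for $a\in B$ and from $\mathbf I-\mathbf P$ for $a\notin B$. By the matrix-tree theorem,
$$\det\mathbf P_{BB}=\frac{w(B)\det(\mathbf D_B)^2}{\det(\mathbf D^\top\mathbf W\mathbf D)}=p(B)>0 .$$
Since $|B|=\operatorname{rank}\mathbf P$, the rows indexed by $B$ span all rows of $\mathbf P$. Row operations therefore turn each row $a\notin B$ into the $a$-th unit vector. The determinant equals $\det\mathbf P_{BB}$. $\square$

For an arc $a$ and $y\in[0,1]$, an *$(a,y)$-crossing* is a state together with a level $\lambda\in[\lambda_0,Q]$ such that the state is valid at $\lambda$, $a\in\partial B$ and $r_a=y$. Let $n_a(y)$ be the number of these crossings. Every pivot takes place at a crossing with $y\in\{0,1\}$. We write $\mathbf r_{-a}$ for $\mathbf r$ without its $a$-th component. The next statement is a formula of Kac–Rice type.

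**Theorem 5.** *For a measurable set $Y\subseteq[0,1]^{A\setminus\{a\}}$, the expected number of $(a,y)$-crossings with $\mathbf r_{-a}\in Y$ is*
$$\frac1{\ln2}\int_Y\int_{\lambda_0}^Q\frac{q_a}{x_a}\bigg|_{r_a=y}\,d\lambda\,d\mathbf r_{-a}.\tag{10}$$

*Proof.* Fix a basis $B$ with $a\in\partial B$. The map $(\lambda,\mathbf r)\mapsto(\lambda,\log\boldsymbol\xi)$ is injective, since $\lambda$ and $\boldsymbol\xi$ determine $\mathbf x$ and $\mathbf z$ by (4). Its Jacobian has absolute value $p(B)$ by Lemma 4.

For fixed $\boldsymbol\xi$, the slack $z_a$ is constant and $x_a$ is an affine function of $\lambda$ with slope $\pm1$. Thus $r_a$ is strictly monotone in $\lambda$, with derivative $\pm1/(x_a\ln2)$. It follows that the map $(\lambda,\mathbf r)\mapsto(r_a,\log\boldsymbol\xi)$ is injective and its Jacobian has absolute value $p(B)/(x_a\ln2)$. This map preserves the coordinate $r_a$. Its restriction to $r_a=y$ is therefore an injective map $(\lambda,\mathbf r_{-a})\mapsto\log\boldsymbol\xi$ with the same absolute Jacobian.

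The crossings with basis $B$ and $\mathbf r_{-a}\in Y$ correspond to the points of $\boldsymbol\alpha+\mathbb Z^A$ in the image of $[\lambda_0,Q]\times Y$ under this restriction. The expected number of such points is the volume of the image, which is the integral of $p(B)/(x_a\ln2)$. Summing over the bases with $a\in\partial B$ gives (10). $\square$

**Theorem 6.** *In a $Q$-bounded network, the following holds.*

- *(i) For every $y\in[0,1]$, $\ \sum_a\mathbb E\,n_a(y)\le\Gamma$.*
- *(ii) Let $0<\eta<1/2$. With probability at least $1-64\eta m^{5/2}\Lambda$, every $(a,y)$-crossing with $a\in A$ and $y\in\{0,1\}$ has $\eta<r_b<1-\eta$ for all $b\ne a$.*

*Proof.* Fix $\mathbf r\in[0,1]^A$, so that the pair defined by $(\lambda,\mathbf r)$ is centered. By the Cauchy–Schwarz inequality, (9) and Lemma 1,
$$\int_\lambda^{2\lambda}\sqrt C\,d\lambda'\le\sqrt{\lambda\,\big(F(2\lambda,\mathbf r)-F(\lambda,\mathbf r)\big)}\le\sqrt{6m}.$$
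Consequently

$$\int_{\lambda_0}^Q\sqrt C\,d\lambda\le\sqrt{6m}\,\Lambda.\tag{11}$$

Formula (10) integrates over a different slice of the cube $[0,1]^A$ for each arc, whereas (8) concerns a single point. To pass from the slices to the whole cube, we bound the derivative of $q_a/x_a$ in $r_a$.

Let $\boldsymbol\sigma=\partial\ln\mathbf w/\partial r_a$. By (9), this is the $a$-th column of $(\ln2)\,\mathbf G^{-1}(\mathbf I-2\mathbf P)\mathbf G$. The matrix $\mathbf I-2\mathbf P$ is orthogonal and the diagonal of $\mathbf G$ lies in $[1,\sqrt2]$. Hence $\|\boldsymbol\sigma\|_2\le\sqrt2\ln2<1$. For a random basis $B$, let $S$ be the sum $\sum_{b\in B}\sigma_b$ minus its mean. Then
$$\partial q_a/\partial r_a=\mathbb E[\mathbf 1(a\in\partial B)\,S].$$

Put $\boldsymbol\Sigma=\operatorname{diag}(\boldsymbol\sigma)$. The function $\ln\mathbb E\,e^{\tau S}$ differs from $\ln\det(\mathbf D^\top\mathbf We^{\tau\boldsymbol\Sigma}\mathbf D)$ by an affine function of $\tau$. Its second derivative is
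$$\operatorname{tr}(\boldsymbol\Sigma^2\mathbf P_\tau)-\operatorname{tr}\big((\mathbf P_\tau\boldsymbol\Sigma\mathbf P_\tau)^2\big)\le\|\boldsymbol\sigma\|_2^2\le1,$$
where $\mathbf P_\tau$ is the projection for the weights $w_be^{\tau\sigma_b}$. So $\mathbb E\,e^{\pm S}\le e^{1/2}$ and $\mathbb E\,S^4\le24(\mathbb E\cosh S-1)\le16$. Hölder's inequality gives $|\partial q_a/\partial r_a|\le2q_a^{3/4}$.

Further, $|\partial\ln x_a/\partial r_a|=P_{aa}\ln2\le1$, and $1/x_a\le\sqrt{w_a}$ by (3). Therefore
$$\frac{q_a}{x_a}+\left|\frac{\partial}{\partial r_a}\frac{q_a}{x_a}\right|\le4\,w_a^{1/2}q_a^{3/4}.$$
A smooth function $\varphi$ on $[0,1]$ satisfies $\varphi(y)\le\int_0^1(\varphi+|\varphi'|)$. Together with (10), (8) and (11), this yields
$$\sum_a\mathbb E\,n_a(y)\le\frac4{\ln2}\int_{[0,1]^A}\int_{\lambda_0}^Q\sum_aw_a^{1/2}q_a^{3/4}\,d\lambda\,d\mathbf r\le\frac{4\sqrt{120}}{\ln2}\,m^{5/4}\Lambda\le\Gamma .$$

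For (ii), let $Y$ consist of the vectors with some component outside $(\eta,1-\eta)$. Its volume is at most $2\eta m$. As $q_a/x_a\le\sqrt{20\,C}$, the inner integral in (10) is at most $\sqrt{120m}\,\Lambda$ by (11). Summing over the $2m$ choices of $(a,y)$, the expected number of offending crossings is at most $64\eta m^{5/2}\Lambda$. $\square$

**Corollary 7.** *Start from any state valid at $\lambda_0$, which may depend on the staircases. Almost surely there are no ties for the entering or leaving arc. Level $Q$ is reached after at most $2\Gamma$ pivots in expectation.*

*Proof.* Letting $\eta\to0$ in Theorem 6(ii), almost surely no $(a,0)$- or $(a,1)$-crossing has a second arc at a corner. The states just before and just after a push both give such crossings, with $a=e$ and $a=e'$, respectively. So there are no ties, and every rise that follows a pivot has positive length. Distinct pivots thus occur at distinct levels, and their number is at most $\sum_a(n_a(0)+n_a(1))$. $\square$

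## 5. Algorithm

It remains to find the first state and to perform the pivots quickly. We use two known data structures.

- *Dynamic trees* [23, 8] store the basis. In $O(\log m)$ amortized time they link or cut an arc, identify the tree of a node, sum the height differences along a path, find the bottleneck of a path, or push flow along it. In particular, they evaluate any $x_a$.
- A *dynamic minimum spanning forest* is maintained deterministically under edge insertions and deletions, in $O(\log^4m)$ amortized time per update [12].

The difficult step is the choice of the entering arc, because a rise changes $x_a$ on the whole cut. For a nonbasic arc, define its *margin*
$$d_a=\min(x_a-\xi_a,\ 2\xi_a-x_a).$$
We do not maintain the margins. Instead, a nonbasic arc carries a *key* $\beta_a$, equal to its margin at the time when it was last examined. In the second data structure, basic arcs have weight $-1$ and nonbasic arcs have weight $\beta_a$. The minimum spanning forest then consists of $B$ and a cut arc of the smallest key. Repeated deletions list the cut arcs in the order of their keys.

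Keys are kept accurate by examining arcs at random. Let $L=\lceil2\ln(10m(20\Gamma+2))\rceil$. One *attempt* proceeds as follows.

**Initialization.** Draw the staircases. (The number $2^{\alpha_a}$ can be drawn by rejection sampling from $[1,2]$.) Set $\lambda=\lambda_0$. Make each inner arc nonbasic, with $\xi_a\le\ell_a<2\xi_a$. Conservation at $v\in N$ now prescribes the difference $z_{sv}-z_{vt}$. Choose $\pi_v\in(0,\lambda_0)$ and slacks with this difference so that both terminal arcs of $v$ lie on their staircases, one on a vertical and the other on a horizontal segment. Put the first of them into $B$. Abandon the attempt if the state is not valid. Otherwise set all keys to the margins.

**Entering arc selection.** Set $\delta=Q-\lambda$. While the smallest key of a remaining cut arc is at most $2\delta$, extract this arc and compute the rise after which it reaches a corner. If this rise is less than $\delta$, make it the new $\delta$ and record the arc as $e$. Next draw $\omega$ uniformly from $(0,1)$, and extract all remaining cut arcs with $\beta_a\le L\delta/\omega$. Increase $\lambda$ by $\delta$. Reinsert the extracted arcs with their new margins as keys. If $\lambda=Q$, go to Termination.

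**Leaving arc selection.** Link $e$. Find the arc $e'$ of the $s$–$t$ path that reaches a corner first under a push.

**Iteration.** Perform the push and cut $e'$. Update $\xi_e$, $\xi_{e'}$ and the weights of these arcs. The key of $e'$ is $0$. Return to the entering arc selection.

**Termination.** Compute $(\pi,\mathbf f)$ from the state. Return it if it is centered, and abandon the attempt otherwise.

An attempt is also abandoned if it needs more than $20\Gamma$ pivots or exceeds the time bound (13) below. Attempts are repeated independently until one returns a pair.

**Theorem 8.** *For a $Q$-bounded network, the algorithm returns a centered pair at level $Q$. It makes $O(m^{5/4}\log Q)$ pivots in expectation. Its expected time in the real-number model is $O(m^{5/4}\log Q\cdot\log^6(m\log Q))$.*

*Proof.* The output is checked, so it is correct. We show that an attempt succeeds with probability at least $1/2$.

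*The first state.* The prescribed difference $z_{sv}-z_{vt}$ has absolute value at most $\|\boldsymbol\theta\|_1+2mQ\le1/\lambda_0$. As $\pi_v$ goes from $0$ to $\lambda_0$, the difference read from the two staircases decreases from $+\infty$ to $-\infty$ in jumps, which the vertical segments fill. So the required choice exists.

If $\pi_v\le\lambda_0/2$, then $z_{vt}\le4/\lambda_0$, hence $z_{sv}\le5/\lambda_0$ and $\pi_v\ge\lambda_0/5$. By symmetry, $\pi_v\in[\lambda_0/5,4\lambda_0/5]$, and only a constant number of breakpoints has to be tried. Locating breakpoints by doubling takes $O(m\log Q)$ time in total.

For an inner arc we have $|x_a-\ell_a|<\lambda_0$. The state can be invalid only if some inner arc has a breakpoint within $\lambda_0$ of $\ell_a$. For one arc this has probability at most $\log\frac{\ell_a+\lambda_0}{\ell_a-\lambda_0}\le3\lambda_0Q$. The initialization thus fails with probability at most $0.03$.

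*The exact run.* Consider the run of Section 3 from this state. It is determined by the staircases. By Corollary 7, it has more than $20\Gamma$ pivots with probability at most $0.1$. Define its *load*

$$\Phi=\sum_{\text{rises}}\ \sum_{a\in\partial B}\min(1,\delta/d_a),$$

where $\delta$ is the length of the rise and $d_a$ is the margin at its start. A term with $d_a=0$ is taken to be $1$.

Put $\eta=1/(1000m^3\Lambda)$ and assume the event of Theorem 6(ii), which fails with probability at most $0.064$. Write $\rho(y)=\min(y,1-y)$. A nonbasic arc has $x_a=2^{r_a}\xi_a$, so its margin is at least $\xi_a\rho(r_a)/2$.

Take a rise other than the last one, and a cut arc $a$ other than the entering one. The margin of $a$ is at most $d_a+\delta$ throughout the rise, and at least $\eta\xi_a/2$ at its end. So $\xi_a(\rho(r_a)+\eta)\le4(d_a+\delta)$ throughout the rise. Using $d\lambda=|dx_a|\le2\xi_a|dr_a|$, we get
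$$\min(1,\delta/d_a)\le\frac{2\delta}{d_a+\delta}\le16\int_{\text{rise}}\frac{|dr_a|}{\rho(r_a)+\eta}.$$
Whenever $r_a$ passes a value $y$ in a rise, we have an $(a,y)$-crossing. Adding the terms left out gives
$$\Phi\le m+20\Gamma+16\int_0^1\frac{\sum_an_a(y)}{\rho(y)+\eta}\,dy .$$
By Theorem 6(i), the integral has mean $O(\Gamma\log(1/\eta))$. Outside a further event of probability $0.1$, we therefore have

$$\Phi=O(\Gamma\log(m\Lambda)).\tag{12}$$

*Accuracy of the keys.* Fix staircases for which none of the above failures occurs. Only the numbers $\omega$ remain random. Imagine following the exact run and resetting, after each rise, the keys of the cut arcs with $\beta_a\le L\delta/\omega$. Call a key *accurate* if the rises in which its arc was in the cut, counted since the key was set, have total length at most $\beta_a/2$. An accurate key satisfies
$$\beta_a/2\le d_a\le3\beta_a/2 .$$

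A zero key is reset in the first rise that moves its arc. A positive key of a cut arc survives a rise of length $\delta$ with probability $1-\min(1,L\delta/\beta_a)\le e^{-L\delta/\beta_a}$, independently for different rises. A key set at a given time thus becomes inaccurate with probability at most $e^{-L/2}$. There are at most $m(20\Gamma+2)$ choices of an arc and a time. So all keys stay accurate with probability at least $0.9$.

While the keys are accurate, the algorithm coincides with this imagined process. Indeed, a cut arc not extracted by the first loop has margin greater than $\delta$, so $\delta$ and $e$ are correct. Moreover, every arc $a$ extracted by this loop has $\beta_a\le2\delta$ for the final $\delta$. This is clear if $\delta$ was already final when $a$ was extracted. Otherwise the final $\delta$ comes from an arc $b$ with $\beta_b\ge\beta_a$, and then $\delta\ge d_b\ge\beta_a/2$. Since $L/\omega\ge2$, the extracted arcs are exactly the cut arcs with $\beta_a\le L\delta/\omega$.

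*Time.* A cut arc with an accurate key is extracted with probability
$$\min(1,L\delta/\beta_a)\le\tfrac32L\min(1,\delta/d_a).$$
The expected number of extractions before any key becomes inaccurate is thus at most $\frac32L\Phi$. It exceeds $15L\Phi$ with probability at most $0.1$. Each extraction and each pivot needs a constant number of data structure operations. By (12), the attempt finishes in time

$$O\big(L\,\Gamma\log(m\Lambda)\log^4m\big)=O\big(m^{5/4}\log Q\cdot\log^6(m\log Q)\big).\tag{13}$$

The failure probabilities add up to at most $0.03+0.064+4\cdot0.1<1/2$. $\square$

## 6. Applications

In both theorems below the answer is always correct, and time is measured in the real-number model.

### 6.1. Binary energies and minimum cut

**Theorem 9.** *Let $(V,E,\boldsymbol\theta)$ have integer potentials of absolute value at most $U$, and let $m=|V|+|E|$. An optimal half-integral solution of the LP relaxation is found in $O(m^{5/4}\log(mU))$ expected pivots and $\tilde O(m^{5/4}\log U)$ expected time. The same bounds hold for an optimal labeling of a submodular instance, and for a minimum $s$–$t$ cut in a directed graph with $m$ arcs and integer capacities in $[0,U]$.*

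*Proof.* The network of a submodular instance has $O(m)$ arcs and $Q=O(mU)$. Apply Theorem 8 and Lemma 2. A general instance is first doubled as in Section 2. The capacity of a directed $s$–$t$ cut is a submodular energy of the form (1). $\square$

### 6.2. Minimum cost flow

**Theorem 10.** *A minimum cost flow problem with $m$ arcs and with integer costs, capacities and demands of absolute value at most $U$ is solved by $O(\log(mU))$ calls of the algorithm of Section 5, followed by rounding. This takes $O(m^{5/4}\log^2(mU))$ expected pivots and $\tilde O(m^{5/4}\log^2U)$ expected time. In particular, these bounds hold for maximum flow.*

*Proof.* We use standard transformations [1]. Pass to an uncapacitated transportation problem, add a constant to all costs, and join a new *hub* node to all nodes by expensive arcs in both directions. An optimal solution uses these arcs only if the input is infeasible. We obtain the problem of minimizing $\langle\mathbf c,\mathbf z\rangle$ over the vectors $\mathbf z\ge\mathbf 0$ that meet given demands $\mathbf b$. The data are integral, with $1\le c_a\le M$ and $\|\mathbf b\|_1\le M$ for some $M=(mU)^{O(1)}$.

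Regard all these arcs as inner and add $s$, $t$ and the terminal arcs. From now on $m$ counts all arcs, which changes it by a constant factor.

We maintain a number $\mu$ and two vectors on the inner arcs. The vector $\mathbf z\ge\mathbf 0$ meets the demands approximately. The reduced costs $\bar{\mathbf c}>\mathbf 0$ differ from $\mathbf c$ by a gradient $\nabla\phi$. The invariant is $\bar c_az_a\le4\mu$ for each inner arc. It implies that $\mathbf z$ is within $\langle\bar{\mathbf c},\mathbf z\rangle\le4m\mu$ of the optimum for the demands it actually meets. Initially $\bar{\mathbf c}=\mathbf c$, $\mu=M^2$, and $\mathbf z$ routes all demands through the hub.

In one *phase*, give the inner arcs the capacities $\mathbf z$ and the lengths $\bar{\mathbf c}/\mu$, and give the terminal arcs capacity $0$. The zero flow is then a maximum flow, and $\langle\boldsymbol\ell,\mathbf z^*\rangle\le4m$ by the invariant. Compute a centered pair at level $Q$, with $Q$ specified below. Replace $\mathbf z$ by its slack and $\bar{\mathbf c}$ by $\mu\mathbf x$, both restricted to the inner arcs, and halve $\mu$. By (3), the invariant is preserved. We stop when $\mu\le1/(16m)$, which happens after $J=O(\log(mM))$ phases.

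A phase changes the demands met by $\mathbf z$ only through the terminal arcs. Their slacks sum to $-2F$, which is at most $12m/Q$ by Lemma 1. If $Q\ge48mMJ$, the total change in all phases has $1$-norm at most $1/(4M)$. Such a change can be made or undone through the hub at cost at most $1/4$.

We check that some $Q=(mM)^{O(1)}$ makes all the networks $Q$-bounded. Throughout, $\|\mathbf z\|_1\le\langle\mathbf c,\mathbf z\rangle\le M^2+1+4mM^2$. Positivity of $\bar{\mathbf c}$ on the hub arcs gives $\bar c_a\le3M$, so all lengths are at most $48mM$. The lengths are at least $1/M^2$ in the first phase. In a later phase they equal $2x_a\ge2/z_a$, with $\mathbf x$ and $\mathbf z$ taken from the previous one. Thus Theorem 8 applies to every phase.

At the end, correct the demands through the hub. The resulting solution exceeds the optimal cost by at most $3/4$: a quarter for the gap $4m\mu$, a quarter for the change of the optimum, and a quarter for the correction. A fractional flow with integer demands can be rounded to an integral one of no greater cost in $O(m\log m)$ time [13]. Since costs are integers, the rounded flow is optimal. $\square$

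## 7. Conclusion

We have shown that a simplex method working on a graph with randomly split arcs solves minimum cut, the LP relaxation of binary energy minimization and minimum cost flow with the exponent $5/4$. Both directions proposed in [22] were needed. The pivoting rule makes the basis a random forest whose cut can be bounded on every graph. The data structure avoids scanning this cut in the ratio test.

The bounds are weakly polynomial. We have not implemented the method or analyzed it with numbers of finite precision. We also do not know whether $5/4$ is the true exponent of the rule. Any improvement of (8) for a class of networks, valid for all weights, would directly lower both the number of pivots and the running time for that class. The networks of image grids are the natural case to try.

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

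[2] E. Bach, A. E. Black, S. Huiberts, and S. Kafer. Beyond smoothed analysis: Analyzing the simplex method by the book. arXiv:2510.21613, 2025.

[3] A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu. Maximum flow by augmenting paths in $n^{2+o(1)}$ time. In *FOCS*, 2024.

[4] E. Boros and P. L. Hammer. Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 123:155–225, 2002.

[5] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, and C. Rösner. Smoothed analysis of the successive shortest path algorithm. *SIAM J. on Computing*, 44(6):1798–1819, 2015.

[6] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[7] S. Gass and T. Saaty. The computational algorithm for the parametric objective function. *Naval Research Logistics Quarterly*, 2:39–45, 1955.

[8] A. V. Goldberg, M. D. Grigoriadis, and R. E. Tarjan. Use of dynamic trees in a network simplex algorithm for the maximum flow problem. *Mathematical Programming*, 50:277–290, 1991.

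[9] A. V. Goldberg and S. Rao. Beyond the flow decomposition barrier. *J. of the ACM*, 45(5):783–797, 1998.

[10] D. Goldfarb and J. Hao. A primal simplex algorithm that solves the maximum flow problem in at most $nm$ pivots and $O(n^2m)$ time. *Mathematical Programming*, 47:353–365, 1990.

[11] B. Haeupler, Y. Jiang, and T. Saranurak. Combinatorial minimum cost flow in almost-linear time on dense graphs. arXiv:2610.32556, 2026.

[12] J. Holm, K. de Lichtenberg, and M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *J. of the ACM*, 48(4):723–760, 2001.

[13] D. Kang and J. Payor. Flow rounding. arXiv:1507.08139, 2015.

[14] J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. In *STOC*, 2006.

[15] V. Kolmogorov and C. Rother. Minimizing nonsubmodular functions with graph cuts – a review. *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 29(7):1274–1279, 2007.

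[16] G. F. Lawler. *Intersections of Random Walks*, Chapter 7. Birkhäuser, 1991.

[17] J. Li. Balancing weights, directed sparsification, and augmenting paths. arXiv:2604.14633, 2026.

[18] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[19] A. Mądry. Navigating central path with electrical flows: From flows to matchings, and back. In *FOCS*, 2013.

[20] G. J. Minty. Monotone networks. *Proc. of the Royal Society A*, 257:194–212, 1960.

[21] J. B. Orlin. A polynomial time primal network simplex algorithm for minimum cost flows. *Mathematical Programming*, 78:109–129, 1997.

[22] D. Průša. Graph-based simplex method for pairwise energy minimization with binary variables. In *CVPR*, 2015.

[23] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. of Computer and System Sciences*, 26(3):362–391, 1983.

[24] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. of the ACM*, 51(3):385–463, 2004.

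[25] R. E. Tarjan. Dynamic trees as search trees via Euler tours, applied to the network simplex algorithm. *Mathematical Programming*, 78:169–177, 1997.

[26] Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
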